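# Cross-Covariance Modelling for Three Blocks via a Hidden Variable of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Two blocks of Gaussian variables are independent given an $r$-dimensional hidden variable exactly when their cross-covariance has rank at most $r$. With more blocks, ranks no longer describe the model. We give an exact description for three blocks, for all block sizes and all $r$. The least possible dimension of the hidden variable is the largest number of negative eigenvalues in a one-parameter family of Hermitian matrices, formed from the off-diagonal blocks of the inverse covariance. It can be computed in polynomial time. We determine which dimensions occur on open sets, and show that two independent systems may need fewer hidden variables together than apart. For four blocks, we prove that membership in the model is complete for the existential theory of the reals.

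## 1 INTRODUCTION

Many studies record several groups of measurements on each unit and ask only how the groups are related. A study might, for instance, collect measures of prenatal exposure, measures of brain anatomy, and a battery of test scores. A simple model makes all the measurements children of one hidden vector and allows errors to be correlated arbitrarily within each group. Which distributions does this model contain, and how large must the hidden vector be?

Wegelin and Richardson [13] showed that, for two blocks, every covariance matrix with cross-covariance of rank one arises from a scalar hidden variable. Wegelin, Packer and Richardson [12] extended this to rank $r$; see also van Putten and van Schuppen [8] and Bach and Jordan [2]. Thus the two-block problem is settled. With three blocks, inequality constraints appear even when each block is a single variable.

In this paper we solve the three-block problem in every dimension, with no assumption of genericity or nonsingularity (Theorem 1). The two-block theorems are the case of an empty third block. We then show that, unless $\mathrm P=\exists\mathbb R$, three is the largest number of blocks for which the model has a description that can be checked in polynomial time (Theorem 4).

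The model with several blocks is the multiple-battery factor model, for which Browne [5] studied maximum likelihood. Saunderson et al. [10] gave conditions under which a convex program recovers a given block-diagonal plus low-rank decomposition. For scalar blocks, exact descriptions in the extreme cases of one factor and of the maximal number of factors are classical, and the latter uses the signs of the inverse covariance; see Bekker and de Leeuw [4]. Tunçel, Vavasis and Xu [11] proved that minimum-rank factor analysis is NP-hard, and that a variant without the sign constraint on the errors is $\exists\mathbb R$-complete. There the number of blocks is unbounded. We know of no earlier exact description for three blocks of arbitrary size, nor of a hardness result for a fixed number of blocks.

Our proof reduces the problem to one about subspaces, using Krein's extension criterion [7]. It then applies a one-sided form of a theorem of Rodman and Šemrl [9]. Both tools are proved in the appendix in the form needed.

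## 2 MODELS

The observed blocks $\mathbf X_1,\dots,\mathbf X_m$ have sizes $p_1,\dots,p_m$, with sum $N$. They are jointly Gaussian with mean zero and covariance $\Sigma=(\Sigma_{jk})$. We write $\succeq$ for the positive semidefinite order, $G^+$ for the Moore–Penrose inverse, and $\nu(G)$ for the number of negative eigenvalues of a Hermitian matrix $G$. Throughout,

$$\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

### 2.1 INERTIA CONSTRAINT MODELS

Let $m=3$. For nonsingular $\Sigma$, put $K=\Sigma^{-1}$ and define, for real $t$,

$$H(t)=\begin{bmatrix}0&K_{12}&K_{13}\\K_{21}&0&(1+it)K_{23}\\K_{31}&(1-it)K_{32}&0\end{bmatrix}.\tag{1}$$

The **inertia constraint model** $\mathcal C_r$ contains a nonsingular covariance matrix $\Sigma$ when $\nu(H(t))\le r$ for all $t\ge0$. It contains a singular covariance matrix $\Sigma$ when it contains $\Sigma+\varepsilon I$ for all $\varepsilon>0$.

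### 2.2 SINGLE LATENT MODELS

For any $m$, the **single latent model** of dimension $r$ is given by

$$\mathbf X_j=\Lambda_j\eta+\epsilon_j,\qquad j=1,\dots,m,$$

where $\eta\sim N(0,I_r)$ and the errors $\epsilon_j\sim N(0,\Psi_j)$ are mutually independent. As in [13], each $\Psi_j$ may be any positive semidefinite matrix. The induced set $\mathcal L_r$ of covariance matrices consists of the sums

$$\Sigma=\Lambda\Lambda^T+\operatorname{diag}(\Psi_1,\dots,\Psi_m),\qquad \Lambda\in\mathbb R^{N\times r},\quad\Psi_j\succeq0.\tag{2}$$

The **latent dimension** $\ell(\Sigma)$ is the least $r$ with $\Sigma\in\mathcal L_r$.

### 2.3 EQUALITY OF THE MODEL SPACES

**Theorem 1** *For three blocks of any sizes and every $r\ge 0$, $\mathcal L_r=\mathcal C_r$. In particular, for nonsingular $\Sigma$,*

$$\ell(\Sigma)=\max_{t\ge0}\,\nu(H(t)).\tag{3}$$

*For rational $\Sigma$, singular or not, $\ell(\Sigma)$ can be computed in polynomial time.*

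If the third block is empty, then $\nu(H(t))=\operatorname{rank}K_{12}=\operatorname{rank}\Sigma_{12}$, and adding $\varepsilon I$ does not change $\Sigma_{12}$. We recover the rank-$r$ theorem of [12], and for $r=1$ the main theorem of [13].

### 2.4 PROOF OF THE MAIN RESULT

We rely on Lemmas 5, 6 and 7, which appear in Section 4. Call a real subspace **admissible** for a bilinear form if the restriction of the form to it is symmetric and positive semidefinite. We begin by replacing the search for parameters with a search for an admissible subspace. This step is stated for $m$ blocks because it is needed again in Section 3.

Put $A=\{3,\dots,m\}$, and suppose that

$$\operatorname{Var}(\mathbf X_A\mid\mathbf X_1,\mathbf X_2)=\operatorname{diag}(S_3,\dots,S_m).\tag{4}$$

For $m=3$ this is no restriction. For $y,y'\in\mathbb R^N$ write $x=\Sigma y$ and $x'=\Sigma y'$, and define

$$\begin{aligned}R&=\{y:\ y_1=0,\ x_1=0,\ x_a\in\operatorname{range}S_a\text{ for all }a\in A\},\\ \beta_a(y,y')&=x_a^Ty'_a-x_a^TS_a^+x'_a\qquad(a\in A).\end{aligned}\tag{5}$$

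**Proposition 2** *Assume (4), and let $\kappa$ be the largest dimension of a subspace of $R$ that is admissible for every $\beta_a$. Then*

$$\ell(\Sigma)=N-p_1-\kappa.$$

*Proof.* Given positive semidefinite $\Psi_3,\dots,\Psi_m$, put

$$\Sigma'=\Sigma-\operatorname{diag}(0,0,\Psi_3,\dots,\Psi_m),\qquad T=\begin{bmatrix}\Sigma_{12}&\Sigma_{1A}\\\Sigma_{A2}&\Sigma'_{AA}\end{bmatrix}.$$

Taking the Schur complement of the first two blocks shows that $\Sigma'\succeq0$ exactly when $\Psi_a\preceq S_a$ for all $a\in A$. We claim that

$$\ell(\Sigma)=\min\{\operatorname{rank}T:\ 0\preceq\Psi_a\preceq S_a\text{ for all }a\in A\}.\tag{6}$$

If the $\Psi_a$ come from a representation (2), then $\Sigma'\succeq0$ and $T$ is a submatrix of $\Lambda\Lambda^T$. So $\ell(\Sigma)$ is at least the minimum in (6).

Conversely, suppose $\Sigma'\succeq0$, and let $C\succeq0$ be the generalized Schur complement of $\Sigma'_{AA}$ in $\Sigma'$. Then

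$$\Sigma'=L+\operatorname{diag}(C,0),\qquad L\succeq0,\quad\operatorname{rank}L=\operatorname{rank}\Sigma'_{AA}.$$

The columns of $\Sigma_{A1}$ and $\Sigma_{A2}$ lie in the range of $\Sigma'_{AA}$, so block elimination gives

$$\operatorname{rank}T=\operatorname{rank}\Sigma'_{AA}+\operatorname{rank}C_{12}.$$

By Lemma 5, $C=L'+\operatorname{diag}(\Psi_1,\Psi_2)$ with all terms positive semidefinite and $\operatorname{rank}L'\le\operatorname{rank}C_{12}$. Taking $\Lambda\Lambda^T=L+\operatorname{diag}(L',0)$ gives (2) with $r=\operatorname{rank}T$. This proves (6).

Now $T$ has $N-p_1$ columns, and its kernel may be identified with

$$\{y:\ y_1=0,\ x_1=0,\ x_a=\Psi_ay_a\text{ for all }a\in A\}.$$

Let $V$ be a subspace of $\{y:y_1=0,\ x_1=0\}$. Let $U_a$ and $W_a$ have as columns the vectors $x_a$ and $y_a$ belonging to a basis of $V$. Then $V\subseteq\ker T$ means that $\Psi_aW_a=U_a$ for every $a$. The matrix of $\beta_a$ on $V$ is $U_a^TW_a-U_a^TS_a^+U_a$. By Lemma 6, matrices $0\preceq\Psi_a\preceq S_a$ with $V\subseteq\ker T$ therefore exist exactly when $V\subseteq R$ and $V$ is admissible for every $\beta_a$. The largest possible nullity of $T$ is thus $\kappa$. □

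The description simplifies when $\Sigma$ is nonsingular. Condition (4) then says that $K_{ab}=0$ for distinct $a,b\in A$, and $S_a^{-1}=K_{aa}$. When $x_1=0$ we have $y_a=K_{a2}x_2+K_{aa}x_a$. Using $x$ as the coordinate, (5) becomes

$$R=\Big\{(x_2,\dots,x_m):\ \sum_{j\ge2}K_{1j}x_j=0\Big\},\qquad\beta_a(x,x')=x_a^TK_{a2}x'_2.\tag{7}$$

*Proof of Theorem 1.* Let $m=3$ and $n=\dim R$. In a basis of $R$, write the matrix of $\beta_3$ as $Q+J$, with $Q$ symmetric and $J$ skew-symmetric. Proposition 2 and Lemma 7 give, for every $\Sigma\succeq0$,

$$\ell(\Sigma)=p_2+p_3-n+\max_{t\ge0}\nu(Q+itJ).\tag{8}$$

*Nonsingular $\Sigma$.* Write

$$H(t)=\begin{bmatrix}0&F\\F^T&G\end{bmatrix},\qquad F=[K_{12}\ \ K_{13}].$$

By (7), $R=\ker F$, so $F$ has rank $\rho=p_2+p_3-n$. The restriction of the Hermitian form $G$ to the complexification of $R$ has matrix

$$(1-it)(Q+J)+(1+it)(Q-J)=2(Q-itJ).$$

Change bases so that $F=\operatorname{diag}(I_\rho,0)$. Apart from zero rows and columns, $H(t)$ becomes

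$$\begin{bmatrix}0&I_\rho&0\\I_\rho&G_{11}&G_{12}\\0&G_{21}&2(Q-itJ)\end{bmatrix}.$$

The leading $2\rho\times2\rho$ submatrix is nonsingular with $\rho$ negative eigenvalues. The lower right block of its inverse is zero, so its Schur complement is $2(Q-itJ)$. Complex conjugation preserves the eigenvalues of a Hermitian matrix, and hence

$$\nu(H(t))=p_2+p_3-n+\nu(Q+itJ).$$

With (8), this proves (3).

*Singular $\Sigma$.* If $\Sigma\in\mathcal L_r$, then $\Sigma+\varepsilon I\in\mathcal L_r$, since $\varepsilon I$ can be absorbed into the errors. Also $\mathcal L_r$ is closed, because a bound on $\Sigma$ bounds all the parameters in (2). So $\Sigma\in\mathcal L_r$ exactly when $\Sigma+\varepsilon I\in\mathcal L_r$ for all $\varepsilon>0$. Thus $\mathcal L_r=\mathcal C_r$.

*Computation.* Rational linear algebra yields $Q$ and $J$ from (5) in polynomial time. By conjugation, the maximum in (8) may be taken over all real $t$. The coefficients of $\det(\lambda I-Q-itJ)$, as a polynomial in $\lambda$, are rational polynomials in $t$ of degree at most $n$. Let $f(t)$ be the lowest coefficient that is not identically zero.

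Away from the real roots of $f$, the rank of $Q+itJ$ is constant. Hence $\nu(Q+itJ)$ is constant on each of the at most $n+1$ complementary intervals. Negative eigenvalues persist under small changes of $t$, so the maximum is attained on one of these intervals. Real root isolation supplies a rational point in each interval in polynomial time [3]. At each such point, Descartes' rule of signs gives $\nu$ exactly, since all eigenvalues are real. □

### 2.5 EXAMPLES

For a $p\times p$ matrix $M=Q+J$ and a sufficiently large constant $c$, define $\Sigma_M$ by

$$\Sigma_M^{-1}=\begin{bmatrix}cI&-I&-I\\-I&cI&-M^T\\-I&-M&cI\end{bmatrix}.$$

Here $R=\{(u,-u)\}$ and $\beta_3$ has matrix $M$. Therefore

$$\ell(\Sigma_M)=p+\max_{t\ge0}\nu(Q+itJ).$$

First let $M$ be diagonal, with $k$ entries equal to $-1$ and the rest equal to $1$. For large $c$ all three cross-covariances have rank $p$, whatever the value of $k$. Yet $\ell(\Sigma_M)=p+k$ takes every value from $p$ to $2p$.

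Next let $M_1=I_2+\Omega$ and $M_2=-I_2+b\Omega$, with $b>0$. Then $\ell(\Sigma_{M_1})=3$ and $\ell(\Sigma_{M_2})=4$. Taking $M=\operatorname{diag}(M_1,M_2)$ amounts to observing the two systems independently and merging corresponding blocks. Now

$$\nu(Q+itJ)=1+\mathbf 1\{t>1\}+\mathbf 1\{t<1/b\}.$$

- If $b\ge1$, the merged system has latent dimension $6$, which is less than $3+4$. No such saving is possible with two blocks, where the latent dimension is a rank.
- If $b<1$, the latent dimension is $7$, and only values $t\in(1,1/b)$ reveal this. Varying $b$ and rescaling $J$ turns this window into any prescribed interval with positive endpoints. So no fixed finite set of values of $t$ suffices in (3).

### 2.6 DISCUSSION

With two blocks, almost every covariance matrix has the same latent dimension, $\min(p_1,p_2)$. Three blocks behave differently. Call $r$ **typical** if $\ell=r$ on a nonempty open set of covariance matrices.

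**Corollary 3** *Let $m=3$ and $p_1\ge\max(p_2,p_3)$. The typical latent dimensions are exactly the integers $r$ with*

$$\min\{\lfloor N/2\rfloor,\ p_2+p_3\}\le r\le p_2+p_3.$$

*Proof.* We may work on the dense open set where $\Sigma$ is nonsingular and $K_{12}$, $K_{13}$ and $[K_{12}\ K_{13}]$ have full rank. If $p_1\ge p_2+p_3$, then $R=0$ and $\ell=p_2+p_3$.

Otherwise $n=p_2+p_3-p_1$, and a basis of $R$ can locally be chosen continuously. The projections of $R$ to $x_2$ and to $x_3$ are injective. Hence the linear map $K_{32}\mapsto Q+J$ is onto the $n\times n$ matrices. On a dense set, therefore, $J$ has rank $2\lfloor n/2\rfloor$. There $\kappa\le\lceil n/2\rceil$, that is, $\ell\ge\lfloor N/2\rfloor$.

It remains to obtain each value $\kappa=k$ with $0\le k\le\lceil n/2\rceil$ on an open set. Any $Q+J$ can be realized, since large diagonal blocks make $K$ positive definite. For $k=0$ take $Q+J=-I$. For $k\ge1$ take the direct sum of $k-1$ copies of $I_2+\Omega$, one entry $1$, and $n-2k+1$ entries $-1$.

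For this matrix and all nearby ones, $Q+2iJ$ has $n-k$ negative eigenvalues, so $\kappa\le k$. Also $Q$ is positive definite on a subspace of dimension $2k-1$. Every skew-symmetric form on that subspace vanishes on some subspace of dimension $k$, so $\kappa\ge k$. □

Counting parameters can therefore mislead. Three blocks of size four have $48$ cross-covariances. A latent vector of dimension five supplies $50$ loadings after allowing for rotations. Nevertheless $\mathcal L_5$ has empty interior, and the typical dimensions are $6$, $7$ and $8$.

## 3 RELATED RESULTS FOR FOUR OR MORE BLOCKS

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Theorem 4** *Fix $m\ge4$. Given block sizes, an integer $r$ and a rational positive definite matrix $\Sigma$, deciding whether $\Sigma\in\mathcal L_r$ is $\exists\mathbb R$-complete. For $m=4$ this remains true when $\mathbf X_3\perp\!\!\!\perp\mathbf X_4\mid(\mathbf X_1,\mathbf X_2)$.*

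The fourth block contributes a second bilinear form in Proposition 2, and two forms are enough to encode arithmetic.

### 3.1 PROOF OF THEOREM 4

The problem is in $\exists\mathbb R$: we may assume $r\le N$, and writing $\Psi_j=F_jF_j^T$ turns (2) into a system of quadratic equations. Adding independent scalar blocks does not change $\ell$, so it suffices to prove hardness for $m=4$.

We reduce from ETR-INV, which is $\exists\mathbb R$-complete by Abrahamsen, Adamaszek and Miltzow [1, Theorem 7]. It asks whether a system of equations of the forms

$$u=1,\qquad u+v=w,\qquad uv=1$$

has a solution with every variable in $[1/2,2]$. We replace $u=1$ by $u\cdot u=1$.

*Two matrix inequalities.* For each equation $uv=1$ introduce a fresh copy of each of its two factors. For each equation $u+v=w$ introduce two fresh triples of copies, $(u',v',w')$ and $(u'',v'',w'')$. List the original variables and all copies as $z_1,\dots,z_n$. We define two symmetric $n\times n$ matrices, indexed by these variables.

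The matrix $G_3(z)$ has $z_j-z_k$ in positions $(j,k)$ and $(k,j)$ when $z_j$ is a copy of the original variable $z_k$. It has $z_jz_k-1$ in these positions when $z_j,z_k$ are the two copies made for a product equation. All other entries, including the diagonal, are zero. Thus $G_3(z)\succeq0$ holds exactly when all these expressions vanish.

The matrix $G_4(z)$ is block diagonal. An original variable $z_j$ has the scalar block $(2z_j-1)(2-z_j)$. A copy made for a product equation has the block $0$. The two triples made for a sum have the blocks $\Gamma(u',v',w')$ and $\Gamma(3-u'',3-v'',6-w'')$, where

$$\Gamma(u,v,w)=\begin{bmatrix}u&0&u\\0&v&v\\u&v&w\end{bmatrix}.$$

For $u,v>0$, a Schur complement shows that $\Gamma(u,v,w)\succeq0$ exactly when $u+v\le w$. Given the range and copy constraints, the two blocks therefore express $u+v\le w$ and $u+v\ge w$. The ETR-INV instance is solvable exactly when

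$$G_3(z)\succeq0\quad\text{and}\quad G_4(z)\succeq0\quad\text{for some }z\in\mathbb R^n.\tag{9}$$

In both matrices, entry $(j,j)$ is a polynomial of degree at most two in $z_j$. For $j\ne k$, entry $(j,k)$ is a linear combination of $1,z_j,z_k,z_jz_k$. Reading off coefficients gives rational symmetric $2n\times2n$ matrices $Q_3,Q_4$ whose $2\times2$ blocks satisfy

$$G_a(z)_{jk}=(1,z_j)\,(Q_a)_{jk}\,(1,z_k)^T.$$

*Two bilinear forms.* Put

$$J_3=\operatorname{diag}(\Omega,\dots,\Omega),\qquad J_4=\operatorname{diag}(\Omega,2\Omega,\dots,n\Omega),\qquad B_a=Q_a+J_a.$$

We claim that (9) holds exactly when some $n$-dimensional subspace $V\subseteq\mathbb R^{2n}$ is admissible for both $B_3$ and $B_4$.

Given a solution $z$, take the line through $(1,z_j)$ in the $j$th coordinate plane, and let $V$ be the sum of these lines. Both $J_a$ vanish on $V$, and $Q_a$ restricts to $G_a(z)$.

Conversely, let $V$ be admissible for both forms and of dimension $n$. The form $J_3$ is nondegenerate and vanishes on $V$, so $V$ is its own $J_3$-orthogonal complement. We have $J_4=J_3D$, where $D=\operatorname{diag}(I_2,2I_2,\dots,nI_2)$. Since $J_4$ also vanishes on $V$, it follows that $DV\subseteq V$. Hence $V$ is the sum of its intersections with the coordinate planes. No intersection is a whole plane, because $J_3$ vanishes on $V$. Each is therefore a line.

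The line of an original variable is not spanned by $(0,1)$, on which $(Q_4)_{jj}$ takes the value $-2$. In a basis of $V$ taken from the lines, $Q_3$ restricts to a positive semidefinite matrix with zero diagonal, so it vanishes on $V$. The block of $Q_3$ joining a copy to its original is $\pm\Omega$, so their lines coincide as subspaces of $\mathbb R^2$. Every line is thus spanned by a vector $(1,z_j)$, and this $z$ satisfies (9). The claim follows.

*The covariance matrix.* Take $p_1=4n$ and $p_2=p_3=p_4=2n$. Define a symmetric matrix $K$ by

$$[K_{12}\ K_{13}\ K_{14}]=\begin{bmatrix}-I&I&0\\-I&0&I\end{bmatrix},\qquad K_{32}=B_3,\quad K_{42}=B_4,\quad K_{34}=0,\quad K_{jj}=cI.$$

Choose the integer $c>0$ just large enough for strict diagonal dominance. Then $\Sigma=K^{-1}$ is positive definite and computable in polynomial time. It satisfies (4), which is the conditional independence in the theorem.

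By (7), $R=\{x_2=x_3=x_4\}$, and $\beta_a$ has matrix $B_a$. Proposition 2 gives $\ell(\Sigma)=6n-\kappa$. Hence $\Sigma\in\mathcal L_{5n}$ exactly when the ETR-INV instance is solvable. □

## 4 APPENDIX

The first lemma is the known two-block theorem [8, 12].

**Lemma 5** *Every two-block matrix $C\succeq0$ equals $L+\operatorname{diag}(\Psi_1,\Psi_2)$ for some positive semidefinite $L,\Psi_1,\Psi_2$ with $\operatorname{rank}L\le\operatorname{rank}C_{12}$.*

*Proof.* Let $(Z_1,Z_2)\sim N(0,C)$ and $\zeta=E[Z_1\mid Z_2]$. Its covariance $C_{12}C_{22}^+C_{21}$ has the same rank as $C_{12}$. The residual $e_1=Z_1-\zeta$ is independent of $Z_2$. The vectors $\zeta$ and $e_2=Z_2-E[Z_2\mid\zeta]$ are independent functions of $Z_2$. So $\zeta,e_1,e_2$ are mutually independent, and each $Z_j-e_j$ is linear in $\zeta$. Take $\Psi_j=\operatorname{Var}(e_j)$. □

The second is a finite-dimensional form of Krein's extension theorem [7].

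**Lemma 6** *Let $S\succeq0$ be $p\times p$, and let $U,W$ be $p\times k$. There is a matrix $\Psi$ with $0\preceq\Psi\preceq S$ and $\Psi W=U$ if and only if $\operatorname{range}U\subseteq\operatorname{range}S$ and $U^TW-U^TS^+U$ is symmetric positive semidefinite.*

*Proof.* A symmetric $\Psi$ satisfies $0\preceq\Psi\preceq S$ exactly when

$$\operatorname{range}\Psi\subseteq\operatorname{range}S\quad\text{and}\quad\Psi S^+\Psi\preceq\Psi.$$

Indeed, restricting to the range of $S$ and applying a congruence reduces this to $S=I$, where it follows by diagonalization. Necessity is now clear, since $U^TW-U^TS^+U=W^T(\Psi-\Psi S^+\Psi)W$.

For sufficiency put $G=U^TW$ and $\Psi=UG^+U^T$. From $G\succeq U^TS^+U$ and the range condition we get $\ker G\subseteq\ker U$. Hence $\Psi W=UG^+G=U$. Moreover $\Psi S^+\Psi\preceq UG^+GG^+U^T=\Psi$. □

Rodman and Šemrl [9] gave an inertia formula for the largest subspace on which a symmetric and a skew-symmetric form both vanish. The last lemma is a one-sided version, which can also be obtained from theirs by adjoining a negative definite summand. We prove it directly. The proof uses the generic case of Williamson's normal form [14], which we derive, and König's theorem that a maximum matching and a minimum vertex cover of a bipartite graph have equal size [6].

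**Lemma 7** *Let $Q$ be real symmetric and $J$ real skew-symmetric, both $n\times n$. The largest dimension of a subspace admissible for $Q+J$ is*

$$k=n-\max_{t\ge0}\nu(Q+itJ).$$

*Proof.* A subspace $V$ is admissible when $J$ vanishes on it and $Q$ is nonnegative on it. Then $Q+itJ$ is nonnegative on the complexification of $V$ for every $t$, so $\dim V\le k$. We must construct an admissible subspace of dimension $k$.

*Reduction to generic $Q$.* Choose a basis with $J=\operatorname{diag}(J_0,0)$ and $J_0=\operatorname{diag}(\Omega,\dots,\Omega)$. Let $Q_1$ be the block of $Q$ on $\ker J$. Call $Q$ generic if $Q_1$ is nonsingular and its Schur complement $Q_0$ is such that $J_0^{-1}Q_0$ has distinct nonzero eigenvalues. The second condition is the nonvanishing of a polynomial in $Q_0$, and it holds for $Q_0=\operatorname{diag}(I_2,2I_2,\dots)$. So generic matrices are dense.

We can therefore choose generic $Q^{(j)}\succ Q$ tending to $Q$. They satisfy $\nu(Q^{(j)}+itJ)\le n-k$ for all $t\ge0$. If the lemma holds for them, each $Q^{(j)}+J$ has an admissible subspace of dimension $k$. A subsequence of these subspaces converges in the Grassmannian, and its limit is admissible for $Q+J$. We may thus assume that $Q$ is generic. After a congruence that preserves $J$, we have $Q=\operatorname{diag}(Q_0,Q_1)$.

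*Decomposition.* Suppose $Q_0u=\lambda J_0u$ and $Q_0v=\lambda'J_0v$. Then

$$v^TQ_0u=\lambda\,v^TJ_0u=-\lambda'\,v^TJ_0u.$$

So $u$ and $v$ are orthogonal for both bilinear forms unless $\lambda+\lambda'=0$. As $J_0$ is nondegenerate, the eigenvalues occur in pairs $\pm\lambda$. Hence $\mathbb R^n$ is the direct sum of the following pieces, which are mutually orthogonal for both forms.

1. The space $\ker J$. Let $d$ be the number of positive eigenvalues of $Q_1$. Here $Q+itJ$ has $d$ nonnegative eigenvalues, and there is an admissible subspace of dimension $d$.

2. The space $E_+\oplus E_-$, where $E_\pm$ are the real invariant subspaces of $J_0^{-1}Q_0$ for eigenvalues with positive and negative real part. They have a common dimension $e$, and both forms vanish on each. On their sum, $Q+itJ$ is nonsingular for real $t$, so it has exactly $e$ nonnegative eigenvalues. The subspace $E_+$ is admissible.

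3. One real plane for each pair of eigenvalues $\pm i\omega$. On this plane $\det Q=\omega^2\det J>0$. In a suitable basis, therefore, $Q=\pm I_2$ and $J=c\Omega$ with $c>0$. Call the plane positive or negative according to the sign of $Q$, and call $c$ its weight. The eigenvalues of $Q+itJ$ are $1\pm tc$ on a positive plane and $-1\pm tc$ on a negative plane.

Let $h$ be the number of positive planes. Counting nonnegative eigenvalues at $t=1/s$ gives, for every $s>0$,

$$k\le d+e+h+\#\{\text{positive planes of weight}\le s\}+\#\{\text{negative planes of weight}\ge s\}.\tag{10}$$

*Matching.* Join a positive plane of weight $c$ to a negative plane of weight $c'$ when $c\le c'$. Take a maximum matching in this bipartite graph, of size $\mu$. In the sum of two matched planes consider the two-dimensional subspace

$$\Big\{\big(u,\ \sqrt{c/c'}\,\operatorname{diag}(1,-1)\,u\big):\ u\in\mathbb R^2\Big\}.$$

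On it $J$ restricts to $c\Omega-c\Omega=0$, and $Q$ restricts to $(1-c/c')I_2\succeq0$. In each unmatched positive plane take any line. Together with the subspaces from pieces 1 and 2, these span an admissible subspace of dimension $d+e+h+\mu$.

By König's theorem some set of $\mu$ planes covers every edge. Each positive plane outside this cover has greater weight than each negative plane outside it. Choose $s>0$ strictly below the weights of the former and strictly above those of the latter. Every plane counted in the last two terms of (10) then belongs to the cover. Hence $k\le d+e+h+\mu$, as required. □

### References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *STOC*, 2018. arXiv:1704.06969.

[2] F. R. Bach and M. I. Jordan. A probabilistic interpretation of canonical correlation analysis. Technical Report 688, Department of Statistics, University of California, Berkeley, 2005.

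[3] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[4] P. A. Bekker and J. de Leeuw. The rank of reduced dispersion matrices. *Psychometrika* 52, 1987.

[5] M. W. Browne. Factor analysis of multiple batteries by maximum likelihood. *British Journal of Mathematical and Statistical Psychology* 33, 1980.

[6] D. König. Gráfok és mátrixok. *Matematikai és Fizikai Lapok* 38, 1931.

[7] M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Matematicheskii Sbornik* 20, 1947.

[8] C. van Putten and J. H. van Schuppen. The weak and strong Gaussian probabilistic realization problem. *Journal of Multivariate Analysis* 13, 1983.

[9] L. Rodman and P. Šemrl. Neutral subspaces of pairs of symmetric/skewsymmetric real matrices. *Electronic Journal of Linear Algebra* 22, 979–999, 2011.

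[10] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220, 2012.

[11] L. Tunçel, S. A. Vavasis and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678, 2022.

[12] J. A. Wegelin, A. Packer and T. S. Richardson. Latent models for cross-covariance. *Journal of Multivariate Analysis* 97, 2006.

[13] J. A. Wegelin and T. S. Richardson. Cross-covariance modelling via DAGs with hidden variables. *Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2316.

[14] J. Williamson. On the algebraic problem concerning the normal forms of linear dynamical systems. *American Journal of Mathematics* 58, 1936.
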